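# Thompson Sampling with a Wrong Prior: Tight Regret Bounds for Any Number of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian guarantees of Thompson sampling hold on average over its prior. If that prior gives the true model mass $p$, they imply regret $O(\sqrt{KT}/p)$ on the true model, with $K$ arms and $T$ rounds. Liu and Li (2016) proved the sharper rates $\sqrt{T/p}$ and $\sqrt{(1-p)T}$ for two arms and two models under a smoothness assumption, and conjectured that they persist for many models. We prove this for arbitrary priors, without smoothness, and also determine the dependence on $K$. Up to absolute constants, the worst-case regret is

$$
\min\Big\{(1-p)T,\ \sqrt{T(1-p)/p}+\sqrt{KT\ln(1/p)}\Big\}.
$$

The proof parallels the idea behind prior elimination: a wrong prior either predicts the rewards well, and is then safe to use, or predicts them badly and loses its weight. The upper bound extends to contextual and episodic problems. It reduces the cost of a misspecified prior from the density ratio to its square root. We also give tight gap-dependent bounds, which show that the factor $1/p$ can persist in the coefficient of $\ln T$.

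## 1 INTRODUCTION

Thompson sampling (TS; Thompson, 1933) draws a model from the posterior and plays the action that is best for that model. It lets the user express domain knowledge through a prior, including arbitrary dependence between actions. If the environment is drawn from that prior, the expected regret with $K$ arms is $O(\sqrt{KT})$, whatever the prior is (Bubeck and Liu, 2013).

A user, however, faces one environment, to which the prior may give little weight. If this weight is $p$, dividing the Bayesian bound by $p$ gives $O(\sqrt{KT}/p)$. More generally, running TS with a prior $\nu$ when environments come from $\mu$ costs at most a factor $\|d\mu/d\nu\|_\infty$ (Russo and Van Roy, 2014). To our knowledge, this change of measure is the best available way to obtain a $\sqrt T$ bound for an arbitrary prior.

Liu and Li (2016) asked for the true dependence on $p$. For two arms and two models with bounded likelihood ratios, they showed that it is $\sqrt{T/p}$ for small $p$ and $\sqrt{(1-p)T}$ for $p$ near one. They conjectured that their lower bounds remain tight with many models, and also asked for problem-dependent bounds. The difficulty with many models is that the wrong ones can average to a correct prediction. TS then makes mistakes while the posterior mass of the true model stays still.

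In this work we settle both questions. Our argument parallels an idea of Ziomek, Adachi and Osborne (2025), developed for Gaussian process bandits with several candidate priors. They bound regret by the uncertainty of the prior in use plus its prediction error, and discard priors whose errors grow large. The true prior never has to be identified. We take a similar view of unmodified TS, treating the truth as one candidate and the whole remainder of the prior as another. Bayes' rule takes the place of their elimination test.

Two further steps are needed. TS is not optimistic across candidates, so we must also control the prediction error at the truly best action, which may rarely be played. We must also sum the wrong candidate's uncertainty along data that it did not generate. We use one potential function for each task.

**Related Work on Frequentist Regret of TS.** Sharp bounds are known for particular product priors (Agrawal and Goyal, 2013), and the choice of prior can decide asymptotic optimality (Honda and Takemura, 2014). For finitely supported priors, Gopalan et al. (2014) give high-probability logarithmic bounds in which the prior enters an additive term. Zhang (2022) shows that TS can be slow on a finite model class and modifies the posterior to repair this. We analyse the original algorithm.

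**Related Work on Unknown Priors.** Simchowitz et al. (2021) bound the change in reward under a misspecified prior by $\tilde O(T^2)$ times the total variation distance. Hong et al. (2022) study mixture priors, with regret averaged over the components. Sandberg and Haghir Chehreghani (2025) combine Gaussian process TS with explicit prior elimination and with hyperpriors. Our bounds hold for each component separately and track its weight. Fudenberg and He (2026) transfer Bayesian guarantees to the true environment for a different decision rule, that of a patient, exactly optimising agent.

**Related Work on the Proof Tools.** We use the information ratio of Russo and Van Roy (2016), with general potentials as in Lattimore and Szepesvári (2019). The martingale property of the inverse posterior mass is central to Liu and Li (2016). Square roots of marginal likelihood ratios are a tool from the theory of posterior consistency (Walker, 2004).

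## 2 PROBLEM STATEMENT

In each round $t=1,\dots,T$ the learner sees a context $c_t$, which determines a finite set of available actions. The context may be chosen by any rule that depends on the observed past and on independent randomness. The learner plays $a_t$, observes an outcome $y_t$ and receives the reward $r(y_t)\in[0,1]$.

Under a model $\theta\in\Theta$, the outcome has density $\ell_\theta(y\mid c_t,a_t)$ with respect to a fixed $\sigma$-finite measure. All spaces are standard Borel and all maps are measurable. We suppress the current context in the notation. We write $f_\theta(a)$ for the mean reward and $a^\star(\theta)$ for its maximiser, with ties broken in a fixed way. A *$K$-armed problem* has no contexts and a fixed set of $K$ actions.

**Thompson Sampling.** Given a prior $\nu$, let $\nu_t$ be the posterior after $t-1$ rounds. TS draws $\theta_t\sim\nu_t$ and plays $a_t=a^\star(\theta_t)$. Where the posterior is undefined, it may act arbitrarily. Its regret on a model $\theta$, and under a true prior $\mu$, is

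$$
R_T(\theta;\nu)=\mathbb E_\theta\sum_{t=1}^T\big[\max_a f_\theta(a)-f_\theta(a_t)\big],
\qquad
R_T(\mu;\nu)=\int R_T(\theta;\nu)\,d\mu(\theta).
$$

Let $\mathcal F_t$ be generated by the observations of the first $t-1$ rounds and by $c_t$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$, and $\pi_t$ for the law of $a_t$ given $\mathcal F_t$.

For a belief $\xi$, meaning a distribution on $\Theta$, define

$$
\pi^\xi(a)=\xi\{a^\star(\theta)=a\},\qquad
m^\xi(a)=\int f_\theta(a)\,d\xi,\qquad
\ell^\xi(y\mid a)=\int\ell_\theta(y\mid a)\,d\xi .
$$

Let $\xi^{a,y}$ be its Bayes update. The one-round regret that TS expects when it holds the belief $\xi$ is

$$
\rho(\xi)=\int\max_a f_\theta(a)\,d\xi-\langle\pi^\xi,m^\xi\rangle\ \ge 0 .
$$

## 3 PRELIMINARIES

We collect some known facts in the form we need. Proofs are in Supplement A. For densities $P,Q$, write $H^2(P,Q)=1-\int\sqrt{PQ}$.

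**Lemma 3.1.** $(\mathbb E_P\, r-\mathbb E_Q\, r)^2\le 2H^2(P,Q)$.

The next definition records what an information-ratio analysis provides.

**Definition 3.2.** A prior $\xi_0$ has *complexity* $\Gamma$ if there is a function $F$, defined on beliefs $\xi\ll\xi_0$ and taking values in $[0,1]$, such that for every such belief and every context

$$
G(\xi,a):=F(\xi)-\int F(\xi^{a,y})\,\ell^\xi(y\mid a)\,dy\ \ge0\quad\text{for all }a,
$$

$$
\rho(\xi)^2\le\Gamma\sum_a\pi^\xi(a)\,G(\xi,a).
$$

Here $F$ measures uncertainty, and $G$ is its expected decrease. With a correct prior of complexity $\Gamma$, the standard analysis gives Bayesian regret at most $\sqrt{\Gamma T}$.

**Lemma 3.3** (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019; Neu et al., 2022).

- (a) A point mass has complexity $0$.
- (b) If there are no contexts and $a^\star(\theta)$ takes at most $K$ values, every prior has complexity $2K$.
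- (c) In a $K$-armed problem with $f_\theta(a)=\langle a,\theta\rangle$ in $\mathbb R^d$, every prior has complexity $\frac d2\ln K$.
- (d) With $M$ models, arbitrary contexts and at most $K$ actions per round, every prior has complexity $\frac K2\ln M$.

## 4 THOMPSON SAMPLING AS PRIOR ELIMINATION

Suppose that the environment is drawn from $\mu$, while the learner uses

$$
\nu=p\mu+(1-p)\lambda .
$$

The case of one true model is $\mu=\delta_{\theta^\star}$. Algorithm 1 describes TS in terms of the two candidates $\mu$ and $\lambda$. It is only a rewriting, so the learner need not know the split.

> **Algorithm 1: TS with prior $p\mu+(1-p)\lambda$**
>
> Set $\mu_1=\mu$, $\lambda_1=\lambda$ and $z_1=(1-p)/p$. For $t=1,\dots,T$:
>
> 1. Observe $c_t$. Set $p_t=1/(1+z_t)$ and $q_t=1-p_t$.
> 2. With probability $p_t$ draw $\theta_t\sim\mu_t$. Otherwise draw $\theta_t\sim\lambda_t$.
> 3. Play $a_t=a^\star(\theta_t)$ and observe $y_t$.
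> 4. Set $z_{t+1}=z_t\,\ell^{\lambda_t}(y_t\mid a_t)/\ell^{\mu_t}(y_t\mid a_t)$.
> 5. Set $\mu_{t+1}=\mu_t^{a_t,y_t}$ and $\lambda_{t+1}=\lambda_t^{a_t,y_t}$.

The number $z_t$ is the posterior odds of the wrong candidate. If it reaches zero, it stays there and we set $\lambda_t=\lambda$ by convention.

When the candidates predict different rewards for actions that TS plays, step 4 tends to reduce the weight of $\lambda$. When they predict the same rewards, following $\lambda$ adds no more regret than $\lambda$ itself expects. That expected regret is paid for by a fall in $\lambda$'s own uncertainty. This leads to the following bound.

**Theorem 4.1.** Let $\nu=p\mu+(1-p)\lambda$ with $0<p\le1$, where $\mu$ and $\lambda$ have complexities $\Gamma_\mu$ and $\Gamma_\lambda$. Then

$$
R_T(\mu;\nu)\le\sqrt{\frac{\Gamma_\mu T}{p}}+\sqrt{\frac{2(1-p)T}{p}}+\sqrt{\Gamma_\lambda T\ln\frac1p}.
$$

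For a single true model the first term vanishes, and the other two are both necessary. Let $W(K,T,p)$ be the supremum of $R_T(\theta^\star;\nu)$ over $K$-armed problems and priors with $\nu(\{\theta^\star\})=p$.

**Theorem 4.2.** For all $K\ge2$, $T\ge1$ and $p\in(0,1)$,

$$
\frac{\Psi}{900}\le W(K,T,p)\le\sqrt2\,\Psi,
\qquad
\Psi=\min\left\{(1-p)T,\ \sqrt{\frac{(1-p)T}{p}}+\sqrt{KT\ln\frac1p}\right\}.
$$

For fixed $K$, this gives the conjectured upper bounds $O(\sqrt{T/p})$ for $p\le1/2$ and $O(\sqrt{(1-p)T})$ for $p\ge1/2$, with any number of models.

To state the problem-dependent result, let $N_a$ be the number of plays of arm $a$, and put

$$
\Delta_a=\max_b f_{\theta^\star}(b)-f_{\theta^\star}(a),\qquad
w_a=\frac{\nu\{a^\star(\theta)=a\}}{\nu(\{\theta^\star\})},
$$

$$
\varphi(w,x)=(1+w)\ln\Big(1+\frac{wx}{(1+w)^2}\Big).
$$

**Theorem 4.3.** In every $K$-armed problem with $\nu(\{\theta^\star\})>0$, every arm with $\Delta_a>0$ satisfies

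$$
\mathbb E_{\theta^\star}N_a\le\frac{48}{\Delta_a^2}\,\varphi(w_a,T\Delta_a^2).
$$

Conversely, for every $w>0$ and $\Delta\in(0,1/4]$, there is a Bernoulli problem with two arms and two models in which $w_a=w$, $\Delta_a=\Delta$ and

$$
\mathbb E_{\theta^\star}N_a\ge\frac{1}{112\,\Delta^2}\,\varphi(w,T\Delta^2)\qquad\text{for all }T.
$$

## 5 PROOF OF THE REGRET BOUNDS

This section proves the upper bounds. The lower bounds are proved in Section 7. We first state how Bayes' rule eliminates a prior; the proof is in Supplement B.

**Lemma 5.1.** Let $\xi,\xi'$ be priors with posteriors $\xi_t,\xi_t'$, and let the environment be drawn from $\xi$. Let $z_t$ be a constant $z_1\ge0$ times the marginal likelihood ratio of $\xi'$ to $\xi$ after $t-1$ rounds. Define the prediction error $\eta_t\ge0$ by

$$
\eta_t^2=\sum_a\pi_t(a)\big(m^{\xi_t}(a)-m^{\xi'_t}(a)\big)^2 .
$$

Then, for every nonnegative function $F$ of beliefs,

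$$
\mathbb E_t\big[z_{t+1}F(\xi'_{t+1})\big]\le z_t\sum_a\pi_t(a)\int F\big((\xi_t')^{a,y}\big)\,\ell^{\xi'_t}(y\mid a)\,dy. \tag{1}
$$

Moreover,

$$
\mathbb E_t\sqrt{z_{t+1}}\le\sqrt{z_t}\,\big(1-\eta_t^2/2\big). \tag{2}
$$

To prove Theorem 4.1, we apply the lemma with $(\xi,\xi')=(\mu,\lambda)$. All expectations are under $\theta\sim\mu$. Note that

$$
\pi_t=p_t\pi^{\mu_t}+q_t\pi^{\lambda_t}. \tag{3}
$$

**Survival of the true prior.** Taking $F=1$ in (1) gives $\mathbb E z_t\le z_1$. The map $z\mapsto z/(1+z)$ is increasing and concave, so

$$
\mathbb E[1/p_t]\le1/p,\qquad \mathbb E\,q_t\le1-p. \tag{4}
$$

**Bound on one-round regret.** Given $\mathcal F_t$, the environment has law $\mu_t$ and is independent of $a_t$. By (3), the conditional expected regret of round $t$ is

$$
\mathrm{reg}_t=\int\max_af_\theta(a)\,d\mu_t-\langle\pi_t,m^{\mu_t}\rangle
=\rho(\mu_t)+q_t\langle\pi^{\mu_t}-\pi^{\lambda_t},m^{\mu_t}\rangle .
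$$

Write $m^{\mu_t}=m^{\lambda_t}+e_t$, so that $e_t$ is the prediction error of the wrong candidate. Every action has $m^{\lambda_t}(a)\le\int\max_bf_\theta(b)\,d\lambda_t$. Hence

$$
\langle\pi^{\mu_t}-\pi^{\lambda_t},m^{\lambda_t}\rangle\le\rho(\lambda_t).
$$

When $q_t>0$, two applications of Cauchy–Schwarz and (3) give

$$
\langle\pi^{\mu_t}-\pi^{\lambda_t},e_t\rangle
\le\sqrt{\langle\pi^{\mu_t},e_t^2\rangle}+\sqrt{\langle\pi^{\lambda_t},e_t^2\rangle}
\le\sqrt{\frac1{p_t}+\frac1{q_t}}\;\eta_t=\frac{\eta_t}{\sqrt{p_tq_t}} .
$$

Since $q_t/p_t=z_t$, we obtain

$$
\mathrm{reg}_t\le\rho(\mu_t)+\sqrt{z_t}\,\eta_t+q_t\,\rho(\lambda_t). \tag{5}
$$

This also holds when $q_t=0$. We now sum each term over time.

**Bound on the prediction errors.** By (2), we have $\mathbb E\sqrt{z_t}\le\sqrt{z_1}$ for every $t$. Telescoping (2) also gives $\sum_t\mathbb E[\sqrt{z_t}\,\eta_t^2]\le2\sqrt{z_1}$. By Cauchy–Schwarz,

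$$
\sum_t\mathbb E[\sqrt{z_t}\,\eta_t]
\le\Big(\sum_t\mathbb E\sqrt{z_t}\Big)^{1/2}\Big(\sum_t\mathbb E[\sqrt{z_t}\,\eta_t^2]\Big)^{1/2}
\le\sqrt{2Tz_1}. \tag{6}
$$

**Bound on the uncertainty of the true prior.** Take $F,G$ from Definition 3.2 for $\mu$, and put $G_t^\mu=\sum_a\pi_t(a)G(\mu_t,a)$. Then $G_t^\mu=F(\mu_t)-\mathbb E_tF(\mu_{t+1})$, so $\sum_t\mathbb E\,G_t^\mu\le1$.

By (3) and $G\ge0$, we have $\rho(\mu_t)^2\le\Gamma_\mu G_t^\mu/p_t$. Cauchy–Schwarz and (4) yield

$$
\sum_t\mathbb E\,\rho(\mu_t)\le\Big(\Gamma_\mu\sum_t\mathbb E\,G_t^\mu\Big)^{1/2}\Big(\sum_t\mathbb E\frac1{p_t}\Big)^{1/2}\le\sqrt{\frac{\Gamma_\mu T}{p}}. \tag{7}
$$

**Bound on the uncertainty of the wrong prior.** Now take $F,G$ for $\lambda$. Put $F_t=F(\lambda_t)$ and $G_t^\lambda=\sum_a\pi_t(a)G(\lambda_t,a)$. The data do not come from $\lambda$, so $F_t$ need not decrease in expectation. Its product with the odds does, because (1) gives

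$$
\mathbb E_t[z_{t+1}F_{t+1}]\le z_t(F_t-G_t^\lambda).
$$

Let $\Phi_t=\ln(1+z_tF_t)$. Concavity of the logarithm and $F_t\le1$ imply

$$
\mathbb E_t\Phi_{t+1}\le\ln\big(1+z_tF_t-z_tG_t^\lambda\big)
\le\Phi_t-\frac{z_tG_t^\lambda}{1+z_tF_t}
\le\Phi_t-q_tG_t^\lambda .
$$

We have $\Phi_t\ge0$ and $\Phi_1\le\ln(1+z_1)=\ln(1/p)$. Therefore $\sum_t\mathbb E[q_tG_t^\lambda]\le\ln(1/p)$.

By (3) and Definition 3.2, $q_t\rho(\lambda_t)^2\le\Gamma_\lambda G_t^\lambda$. It follows that

$$
\sum_t\mathbb E[q_t\rho(\lambda_t)]
\le\Big(T\,\Gamma_\lambda\sum_t\mathbb E[q_tG_t^\lambda]\Big)^{1/2}
\le\sqrt{\Gamma_\lambda T\ln(1/p)}. \tag{8}
$$

Substituting (6), (7) and (8) into (5) proves Theorem 4.1. ∎

**The case of a single true model.** For $\mu=\delta_{\theta^\star}$ in a $K$-armed problem, Lemma 3.3 gives $\Gamma_\mu=0$ and $\Gamma_\lambda=2K$. Moreover $\mathrm{reg}_t\le q_t$, so (4) bounds the total regret by $(1-p)T$. Together these prove the upper bound in Theorem 4.2. ∎

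**The gap-dependent case.** Let $C,C'\subset\Theta$ be disjoint sets of positive prior mass. Let $N(C,C')$ be the expected number of rounds with $\theta_t\in C'$ when the environment is drawn from $\nu(\cdot\mid C)$.

If the environment $\theta$ is drawn from $\nu$, then $\theta$ and $\theta_t$ are independent draws from $\nu_t$ given $\mathcal F_t$ (Osband et al., 2013; Russo and Van Roy, 2014). Hence

$$
\nu(C)\,N(C,C')=\sum_t\mathbb E_\nu[\nu_t(C)\nu_t(C')]=\nu(C')\,N(C',C). \tag{9}
$$

The following lemma, proved in Supplement C, limits the use of a candidate that mispredicts the reward of its own preferred arm.

**Lemma 5.2.** In a $K$-armed problem, suppose that $a^\star(\theta)=b$ for all $\theta\in C'$. Suppose also that the sets $\{f_\theta(b):\theta\in C\}$ and $\{f_\theta(b):\theta\in C'\}$ lie on opposite sides of an open interval of length $\gamma>0$. Then

$$
N(C,C')\le\frac6{\gamma^2}\,\varphi\Big(\frac{\nu(C')}{\nu(C)},\,T\gamma^2\Big).
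$$

The function $\varphi$ is nondecreasing in both arguments and satisfies $w\,\varphi(1/w,x)=\varphi(w,x)$.

Fix a suboptimal arm $a$ and let $\gamma=\Delta_a/2$. We split the models with $a^\star(\theta)=a$ at a threshold between the two true means, as is usual in analyses of TS. Let $C^+$ contain those with $f_\theta(a)\ge f_{\theta^\star}(a)+\gamma$, and let $C^-$ contain the rest. Put $w^\pm=\nu(C^\pm)/\nu(\{\theta^\star\})$, so that $w^\pm\le w_a$. A set of mass zero is never sampled and can be ignored.

Lemma 5.2 with $b=a$ gives

$$
N(\{\theta^\star\},C^+)\le6\gamma^{-2}\varphi(w^+,T\gamma^2).
$$

Next take $b=a^\star(\theta^\star)$. Every $\theta\in C^-$ has $f_\theta(b)\le f_\theta(a)<f_{\theta^\star}(b)-\gamma$. The lemma therefore applies with $C=C^-$ and $C'=\{\theta^\star\}$. By (9),

$$
N(\{\theta^\star\},C^-)=w^-N(C^-,\{\theta^\star\})\le6\gamma^{-2}w^-\varphi(1/w^-,T\gamma^2)=6\gamma^{-2}\varphi(w^-,T\gamma^2).
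$$

Adding the two bounds and using monotonicity of $\varphi$ proves the upper bound in Theorem 4.3. ∎

## 6 DISCUSSION

For a single true model, the term $\sqrt{2(1-p)T/p}$ in Theorem 4.1 contains no measure of problem size. The usual Bayesian bound is multiplied only by $\sqrt{\ln(1/p)}$, where a change of measure multiplies it by $1/p$. Lemma 3.3 gives the following examples.

**Corollary 6.1.** If the true model has prior mass $p$, the regret of TS on it is at most $\sqrt{2(1-p)T/p}$ plus

- $\sqrt{\tfrac12\,dT\ln K\,\ln(1/p)}$ in a $d$-dimensional linear bandit with $K$ arms;
- $\sqrt{\tfrac12\,KT\ln M\,\ln(1/p)}$ with $M$ models, adaptively chosen contexts and at most $K$ actions per round;
- $\sqrt{2MT\ln(1/p)}$ with $M$ models, no contexts and any number of actions.

The last case includes posterior sampling for episodic reinforcement learning. There an action is a policy, an outcome is a trajectory, and the reward is the return scaled to $[0,1]$. With a uniform prior on $M\ge2$ models, the regret on every model is $O(\sqrt{MT\ln M})$. The first instance in Section 7, with $K=M$ and $p=1/M$, shows that this is tight for $T\ge M\ln M$.

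Theorem 4.1 also applies to priors without atoms. The next result is proved in Supplement D.

**Corollary 6.2.** Suppose that every prior on $\Theta$ has complexity $\Gamma\ge2$. For every prior $\nu$ and every $\mu\ll\nu$:

- (a) $R_T(\mu;\nu)\le3\sqrt{\Gamma T\,\|d\mu/d\nu\|_\infty}$;
- (b) $\nu\{\theta:R_T(\theta;\nu)>x\}\le9\Gamma T/x^2$ for all $x>0$;
- (c) $R_T(\mu;\nu)\le\sqrt{\Gamma T}\,\Big(1+3\sqrt{\chi^2(\mu\|\nu)\ln(eT)}\Big)$.

Part (a) replaces the density ratio in the bound of Russo and Van Roy (2014) by its square root. For $K$ arms this is optimal up to a constant, by (12) below. Part (c) shows that a prior within $\chi^2$-divergence $1/\ln(eT)$ of the truth retains the well-specified bound up to a factor of four.

Since the $w_a$ of the suboptimal arms sum to at most $(1-p)/p$, Theorem 4.3 gives

$$
R_T(\theta^\star;\nu)\le48\Big(\sum_{a:\Delta_a>0}\frac1{\Delta_a}+\frac{1-p}{p\,\Delta_{\min}}\Big)\ln(1+T),
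$$

where $\Delta_{\min}$ is the smallest positive gap. Its converse gives a fixed instance with

$$
\liminf_{T\to\infty}\frac{R_T(\theta^\star;\nu)}{\ln T}\ge\frac1{112\,p\Delta}.
$$

Thus the effect of a poor prior on expected regret is not confined to an additive constant. Informally, rare runs of bad rewards make the wrong odds very large, and recovery takes time proportional to those odds. Fan and Glynn (2021) study related heavy tails of regret.

## 7 HARD INSTANCES

One family gives all the lower bounds. The arms are $0,\dots,K-1$, rewards are Bernoulli, and $0<\varepsilon\le1/4$. In model $\theta^0$, arm $0$ has mean $1/2$ and every other arm has mean $1/2-\varepsilon$. Model $\theta^i$, for $i\ge1$, differs only in that arm $i$ has mean $1/2+\varepsilon$.

For $1\le n\le K-1$, let $U_n$ be uniform on $\theta^1,\dots,\theta^n$. For $z>0$, run TS with the prior

$$
\nu=\frac{\delta_{\theta^0}+zU_n}{1+z}.
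$$

Let $\bar N$ be the expected number of rounds with $a_t\ne0$ under $\theta^0$. The following estimate is proved in Supplement E.

**Lemma 7.1.** $\displaystyle\bar N\ge\min\Big\{\frac T4,\ \frac n{56\,\varepsilon^2}\ln\Big(1+\frac{zT\varepsilon^2}n\Big)\Big\}.$

Clearly $R_T(\theta^0;\nu)=\varepsilon\bar N$. By (9), arm $0$ is played $\bar N/z$ times in expectation under $U_n$. Hence $R_T(U_n;\nu)\ge\varepsilon\bar N/z$.

**Too Much Exploration.** Let the truth be $\theta^0$, with $z=(1-p)/p$ and $n=K-1$. Choose $\varepsilon=\min\{1/4,\varepsilon_0\}$, where

$$
\varepsilon_0^2=\frac{n\ln(1/p)}{(1-p)^2T}.
$$

Since $\ln(1/p)\ge1-p$, we have $zT\varepsilon_0^2/n\ge1/p$. The bound in Lemma 7.1 is nonincreasing in $\varepsilon$, so

$$
\bar N\ge\min\Big\{\frac T4,\ \frac{(1-p)^2T\ln(1+1/p)}{56\ln(1/p)}\Big\}\ge\frac{(1-p)T}{112}.
$$

The last step uses $(1-p)\ln(1+1/p)\ge\frac12\ln(1/p)$. This is immediate for $p\le1/2$. For $p\ge1/2$ it follows from $\ln(1/p)\le2(1-p)\ln2$. Multiplying by $\varepsilon$ and using $n\ge K/2$ gives

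$$
W(K,T,p)\ge\frac1{448}\min\Big\{(1-p)T,\ \sqrt{KT\ln(1/p)}\Big\}. \tag{10}
$$

**Too Little Exploration.** Now let the truth be $U_n$, with weight $p\le1/2$, so that $z=p/(1-p)\le1$. Choose $\varepsilon=\min\{1/4,\sqrt{n/(zT)}\}$. Then $zT\varepsilon^2/n\le1$. Since $\ln(1+x)\ge x\ln2$ on $[0,1]$, Lemma 7.1 gives $\bar N\ge zT/81$. Consequently

$$
R_T(U_n;\nu)\ge\frac1{81}\min\Big\{\frac T4,\ \sqrt{\frac{n(1-p)T}p}\Big\}.
$$

For $n=1$ the truth is a single model, and we recover the poor-prior lower bound of Liu and Li (2016):

$$
W(K,T,p)\ge\frac1{324}\min\Big\{T,\ \sqrt{(1-p)T/p}\Big\}\qquad(p\le1/2). \tag{11}
$$

For $n=K-1$ we have $\|dU_n/d\nu\|_\infty=1/p$ and

$$
R_T(U_n;\nu)\ge\frac1{324}\min\Big\{T,\ \sqrt{KT/p}\Big\}\qquad(p\le1/2). \tag{12}
$$

**Lower Bound in Theorem 4.2.** If $p\le1/2$, then (10) and (11) give $\Psi\le(448+324)W$. If $p>1/2$, then $(1-p)/p\le K\ln(1/p)$, and (10) alone gives $\Psi\le896\,W$. ∎

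**Lower Bound in Theorem 4.3.** Take $K=2$, $n=1$ and $\varepsilon=\Delta$. For $z\le1$, the second entry of the minimum in Lemma 7.1 is at most $T/56$. Therefore

$$
\bar N\ge\frac{\ln(1+zT\Delta^2)}{56\,\Delta^2}\ge\frac{\varphi(z,T\Delta^2)}{112\,\Delta^2}.
$$

If $w\le1$, take $z=w$, $\theta^\star=\theta^0$ and $a=1$. If $w>1$, take $z=1/w$, $\theta^\star=\theta^1$ and $a=0$. In the second case $\mathbb E_{\theta^\star}N_a=w\bar N$, and the identity $w\,\varphi(1/w,x)=\varphi(w,x)$ finishes the proof. ∎

## 8 CONCLUSIONS

We determined, up to absolute constants, how the expected regret of Thompson sampling depends on the prior mass of the true model, both in the worst case and as a function of the gaps. This settles the many-model conjecture of Liu and Li (2016).

The results assume bounded rewards and exact posterior sampling. For a prior without atoms they control sets of environments, not each environment separately. Finding the conditions on a correlated continuous prior that give comparable pointwise bounds remains open here.

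---

# Supplementary Material

## A Proofs of Lemmas 3.1 and 3.3

For Lemma 3.1, Cauchy–Schwarz and $|r-\frac12|\le\frac12$ give

$$
\Big(\int\big(r-\tfrac12\big)(P-Q)\Big)^2\le\frac14\int(\sqrt P-\sqrt Q)^2\int(\sqrt P+\sqrt Q)^2\le2H^2(P,Q).
$$

We turn to Lemma 3.3. Part (a) holds with $F=0$, since a point mass has $\rho=0$.

For (b), write $\pi=\pi^\xi$ and let $F(\xi)=K^{-1/2}\sum_b\sqrt{\pi(b)}$, which lies in $[0,1]$. Sums below range over actions of positive probability under $\pi$. Let $P_a=\ell^\xi(\cdot\mid a)$, and let $P_{a|b}$ be the same predictive density conditional on $a^\star(\theta)=b$. After observing $(a,y)$, the probability that $b$ is optimal becomes $\pi(b)P_{a|b}(y)/P_a(y)$. Hence

$$
G(\xi,a)=K^{-1/2}\sum_b\sqrt{\pi(b)}\,H^2(P_{a|b},P_a)\ \ge0 .
$$

Put $H_a=H(P_{a|a},P_a)$. By Lemma 3.1,

$$
\rho(\xi)=\sum_a\pi(a)\big(\mathbb E_{P_{a|a}}r-\mathbb E_{P_a}r\big)\le\sqrt2\sum_a\pi(a)H_a .
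$$

Applying Cauchy–Schwarz and keeping only the term $b=a$ in $G(\xi,a)$ gives

$$
\rho(\xi)^2\le2\sum_a\sqrt{\pi(a)}\,\sum_a\pi(a)^{3/2}H_a^2\le2K\sum_a\pi(a)G(\xi,a).
$$

For (c) and (d), let $Y_a$ be the outcome of action $a$, and let $I$ denote mutual information under $\xi$. Russo and Van Roy (2016, Propositions 3 and 5) prove that, for rewards in $[0,1]$,

$$
\rho(\xi)^2\le\frac D2\sum_a\pi^\xi(a)\,I(a^\star(\theta);Y_a),
$$

with $D=K$ for $K$ actions and $D=d$ for linear mean rewards in $\mathbb R^d$.

For (c), take $F$ to be the entropy of $a^\star(\theta)$ divided by $\ln K$. Then $G(\xi,a)=I(a^\star(\theta);Y_a)/\ln K$. For (d), take $F$ to be the entropy of $\xi$ divided by $\ln M$. Then $G(\xi,a)=I(\theta;Y_a)/\ln M$, and $I(a^\star(\theta);Y_a)\le I(\theta;Y_a)$ at every context. If $K=1$ or $M=1$, then $\rho=0$ and there is nothing to prove. ∎

## B Proof of Lemma 5.1

Both claims are trivial if $z_t=0$. Otherwise, condition on $\mathcal F_t$ and on $a_t=a$. Write $P=\ell^{\xi_t}(\cdot\mid a)$ and $Q=\ell^{\xi'_t}(\cdot\mid a)$. The rules that choose contexts and actions do not depend on $\theta$, so they cancel in Bayes' formula. Thus $y_t$ has density $P$, and $z_{t+1}=z_tQ(y_t)/P(y_t)$.

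The conditional expectation of $z_{t+1}F(\xi'_{t+1})$ is

$$
z_t\int_{\{P>0\}}F\big((\xi'_t)^{a,y}\big)\,Q(y)\,dy .
$$

Enlarging the domain of integration and averaging over $a\sim\pi_t$ gives (1).

The conditional expectation of $\sqrt{z_{t+1}}$ is $\sqrt{z_t}\,(1-H^2(P,Q))$. Applying Lemma 3.1 and averaging over $a\sim\pi_t$ gives (2). ∎

## C Proof of Lemma 5.2

Apply Lemma 5.1 with $\xi=\nu(\cdot\mid C)$, $\xi'=\nu(\cdot\mid C')$ and $z_t=\nu_t(C')/\nu_t(C)$. Put

$$
w=z_1,\qquad x=T\gamma^2,\qquad v=\frac{wx}{(1+w)^2},\qquad s_t=\nu_t(C').
$$

Then $N(C,C')=\sum_t\mathbb E\,s_t$. The sets are disjoint, so $s_t\le z_t/(1+z_t)$. As in (4), this gives

$$
\gamma^2N(C,C')\le\frac{wx}{1+w}=(1+w)v. \tag{13}
$$

Arm $b$ is played with probability at least $s_t$. The two predictive means at $b$ differ by at least $\gamma$, since they are averages over $C$ and $C'$. Hence $\eta_t^2\ge s_t\gamma^2$. With $h_t=\sqrt{xz_t}$, inequality (2) and concavity of the logarithm give

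$$
\mathbb E_t\ln(1+h_{t+1})\le\ln(1+h_t)-\frac{h_t}{1+h_t}\cdot\frac{s_t\gamma^2}2 .
$$

If $h_t\ge1$, the expected decrease is at least $s_t\gamma^2/4$. If $h_t<1$, then $s_t\le z_t<1/x$. Summing over both kinds of round yields

$$
\gamma^2N(C,C')\le1+4\ln\big(1+\sqrt{wx}\big). \tag{14}
$$

If $v\le1$, the right side of (13) is at most $\varphi(w,x)/\ln2$. If $v>1$, then $1+\sqrt{wx}\le(1+w)(1+v)$. In that case the right side of (14) is at most

$$
1+4w+4\ln(1+v)\le\Big(\frac{1+4w}{\ln2}+4\Big)\ln(1+v)\le6\,\varphi(w,x).
$$

It remains to check the properties of $\varphi$. The symmetry follows by substitution. Monotonicity in $x$ is clear, as is monotonicity in $w$ on $[0,1]$. For $w\ge1$ and $x>0$, write

$$
\varphi(w,x)=\frac{wx}{1+w}\cdot\frac{\ln(1+v)}v .
$$

On this range $v$ decreases with $w$, so both factors increase. ∎

## D Proof of Corollary 6.2

For (a), we may assume that the density ratio is bounded. Let $p=1/\|d\mu/d\nu\|_\infty$. Then $\nu=p\mu+(1-p)\lambda$ for some prior $\lambda$. Theorem 4.1, together with $\Gamma\ge2$ and $\ln(1/p)\le1/p$, gives $R_T(\mu;\nu)\le3\sqrt{\Gamma T/p}$.

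For (b), let $E=\{\theta:R_T(\theta;\nu)>x\}$ and suppose that $\nu(E)>0$. Applying (a) to $\mu=\nu(\cdot\mid E)$ gives $x\le3\sqrt{\Gamma T/\nu(E)}$, which is the claim.

For (c), regret lies in $[0,T]$, so (b) implies

$$
\int R_T(\theta;\nu)^2\,d\nu\le\int_0^T2x\min\Big\{1,\frac{9\Gamma T}{x^2}\Big\}\,dx\le9\Gamma T\ln(eT).
$$

By Cauchy–Schwarz,

$$
R_T(\mu;\nu)-R_T(\nu;\nu)=\int\Big(\frac{d\mu}{d\nu}-1\Big)R_T(\theta;\nu)\,d\nu\le3\sqrt{\chi^2(\mu\|\nu)\,\Gamma T\ln(eT)}.
$$

Theorem 4.1 with $p=1$ gives $R_T(\nu;\nu)\le\sqrt{\Gamma T}$, which completes the proof. ∎

## E Proof of Lemma 7.1

All probabilities are under $\theta^0$. Let $L_{i,t}$ be the likelihood ratio of $\theta^i$ to $\theta^0$ after $t-1$ rounds, and put

$$
S_t=-\sum_{i=1}^n\ln L_{i,t},\qquad
\kappa=\ln\frac{1+2\varepsilon}{1-2\varepsilon},\qquad
u=\frac{\varepsilon^2\bar N}{n}.
$$

By convexity in $\varepsilon$ on $[0,1/4]$, we have $\kappa\le4\varepsilon\ln3\le5\varepsilon$.

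The process $S_t$ starts at zero and does not move when arm $0$ is played. Otherwise it moves by $\pm\kappa$, with conditional mean $2\varepsilon\kappa$. For $t\le T$, its accumulated drift therefore has expectation at most $2\varepsilon\kappa\bar N$, and its martingale part has second moment at most $\kappa^2\bar N$. Thus

$$
\mathbb E\max\{S_t,0\}\le10\varepsilon^2\bar N+5\varepsilon\sqrt{\bar N}\le n\big(10u+5\sqrt u\big)\le\frac n2(45u+1).
$$

By Markov's inequality, $S_t\le n(45u+1)$ with probability at least $1/2$. On this event, the inequality of arithmetic and geometric means bounds the posterior odds against $\theta^0$:

$$
z_t=\frac zn\sum_{i=1}^nL_{i,t}\ge z\,e^{-S_t/n}\ge z\,e^{-45u-1}.
$$

TS plays an arm other than $0$ with probability $z_t/(1+z_t)\ge\frac12\min\{1,z_t\}$. Summing over $t$ gives

$$
\bar N\ge\frac T4\min\big\{1,\ z\,e^{-45u-1}\big\}.
$$

If $\bar N\ge T/4$, we are done. Otherwise $zT\varepsilon^2/n\le4e\,u\,e^{45u}$, and since $4e<11$,

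$$
1+\frac{zT\varepsilon^2}n\le(1+11u)\,e^{45u}\le e^{56u}.
$$

Taking logarithms and substituting $u=\varepsilon^2\bar N/n$ proves the lemma. ∎
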